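\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of the critical penetration rate theorem\\
for two-population traffic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stop-and-go waves can develop on a ring-road shared by a strictly stable and an unstable population of drivers. For second-order car-following models with the usual sign conditions, and at a fixed equilibrium speed, Hayat, Piccoli and Xiang found the critical proportion of stable drivers. Above it the flow is locally exponentially stable. At any fixed proportion below it, the flow is unstable once the cars are numerous enough. We give a short proof of their theorem. The instability comes from one inequality, obtained from the power series of the logarithm: if a ring has no growing mode, then its transfer function is bounded at each point of the open right half-plane, independently of the number of cars. No eigenvalue has to be constructed. The same inequality gives a closed formula for a number of cars that guarantees instability, and a criterion for rings in which all drivers may differ.
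\end{abstract}

\section{Introduction}

A line of cars can jam although nothing obstructs the road. The experiment of \cite{Sugiyama} produced such a jam on a circular track, and the experiment of \cite{Stern} showed that a single well-controlled vehicle can damp it. One would therefore like to know how many well-behaved drivers a flow needs in order to be stable.

For identical drivers, the stability of the ring-road was analyzed by Cui, Seibold, Stern and Work \cite{CSSW}. Sufficient proportions of autonomous vehicles were derived from transfer functions in \cite{WBM,BT24,BT26}, and long-wavelength conditions for heterogeneous drivers can be found in \cite{ET}. Hayat, Piccoli and Xiang \cite{HPX} determined the exact threshold for two populations on a long ring. Their result is the subject of this paper.

The eigenvalues of the ring solve $G=1$, where $G$ is the product of the transfer functions of the cars. Stability above the threshold then follows from the maximum principle, and the difficulty lies in the instability below it. Following \cite{CSSW}, the authors of \cite{HPX} construct an unstable eigenvalue. They take a fractional power of $G$, consider the curve in the right half-plane on which it has modulus one, choose an arc of the unit circle in the image of this curve, and place a root of unity on the arc. The number of cars required depends on the length of that arc, which is not estimated. This suggests two questions:
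\begin{itemize}
\item Can one prove instability, with an explicit number of cars, without looking for an eigenvalue?
\item Does the proof need $G$ to be a high power of a fixed function?
\end{itemize}

We show that it suffices to evaluate $G$ at one point. With $n$ cars, $G$ vanishes to order $n$ at infinity, so the expansion of $\log(1-G)$ starts at its $n$-th term. If there is no growing mode, this expansion is dominated by a geometric series that does not depend on $n$. Below the threshold, however, $|G|$ grows exponentially with $n$ at a suitable point. This comparison replaces the fractional power, the curve, the arc and the roots of unity, and it applies even when no two cars are alike. We also do without the determinant computation and the multiplicity analysis of \cite{HPX}, and without the symmetry identity used there to obtain the formula for the threshold.

The equation $G=1$, the exclusion of the eigenvalue $0$, the use of the maximum principle and the functions $H_j$ below come from \cite{CSSW,HPX}. We reprove what we need of them. Bounding the tail of a logarithmic series through the location of the roots is the device of Barvinok's interpolation method, see \cite[Lemma 2.2.1]{Bar16} and \cite[Lemma 2.1]{Bar18}. The strategy of forcing zeros by assuming that there are none appears in Sokal's proof \cite{Sokal} of the Beraha--Kahane--Weiss theorem on zeros of sums of high powers; see \cite{DI} for a treatment of such zeros by Rouch\'e's theorem. None of these results is invoked below. Our contribution is the observation that, for a ring of cars, the whole series is a tail.

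Section \ref{sec:model} recalls the model and Section \ref{sec:main} states the theorem. Section \ref{sec:analysis} reduces the problem to the equation $G=1$, and Section \ref{sec:two} contains the proof. Section \ref{sec:multi} treats arbitrary mixtures of drivers.

\section{General traffic model on a ring-road}
\label{sec:model}

Consider $n$ vehicles, indexed modulo $n$, on a ring of length $L$. Vehicle $j$ follows vehicle $j+1$, and its headway $h_j$ and velocity $v_j$ obey
\begin{equation}\label{model}
\dot h_j=v_{j+1}-v_j,\qquad \dot v_j=f_j(h_j,\dot h_j,v_j),\qquad \sum_{j=1}^n h_j=L,
\end{equation}
where the car-following laws $f_j$ are of class $C^1$. An \emph{equilibrium flow} consists of a common speed $\bar v$ and of headways $\bar h_j$ such that $f_j(\bar h_j,0,\bar v)=0$ and $\sum_j\bar h_j=L$. As in \cite{HPX}, $\bar v$ is kept fixed and $L$ is adjusted when cars are added. Put
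\[
(\alpha_j,\beta_j,\gamma_j)=\bigl(\partial_h f_j,\ \partial_{\dot h}f_j-\partial_v f_j,\ \partial_{\dot h}f_j\bigr)(\bar h_j,0,\bar v),
\qquad \Delta_j=\beta_j^2-\gamma_j^2-2\alpha_j .
\]
We assume throughout the usual sign conditions
\begin{equation}\label{signs}
\alpha_j>0,\qquad \beta_j>\gamma_j>0 .
\end{equation}
The words \emph{locally exponentially stable} and \emph{unstable} (in the sense of Lyapunov) refer to \eqref{model} as a differential equation on the affine space $\sum_j h_j=L$.

To each vehicle we attach the transfer function
\[
F_j=\frac{q_j}{p_j},\qquad q_j(z)=\gamma_jz+\alpha_j,\qquad p_j(z)=z^2+\beta_jz+\alpha_j,
\]
and, for $y\ge0$, the logarithmic gain
\begin{equation}\label{defH}
H_j(y)=\log|F_j(i\sqrt y)|^2
=\log\frac{\alpha_j^2+\gamma_j^2y}{\alpha_j^2+(\beta_j^2-2\alpha_j)y+y^2}.
\end{equation}
We write $G=\prod_{j=1}^nF_j$. By \eqref{signs}, the roots of $p_j$ and $q_j$ have negative real part, so $G$ has neither zeros nor poles in $\Re z\ge0$.

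\section{Main results}
\label{sec:main}

Suppose that the ring carries two populations, of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. Cars of the same population share their law and their equilibrium headway. From now on the subscripts $1$, $2$ and $k$ refer to populations, while $j$ refers to individual cars.

\begin{thm}[Hayat, Piccoli and Xiang {\cite[Theorem 3.3]{HPX}}]\label{thm:main}
Assume \eqref{signs} and $\Delta_1>0>\Delta_2$. Define
\[
\Gamma=\frac{-\alpha_2^2+\sqrt{\alpha_2^4-\alpha_2^2\gamma_2^2\Delta_2}}{\gamma_2^2},\qquad
N_0=\sup_{0<y\le\Gamma}\Bigl(-\frac{H_2(y)}{H_1(y)}\Bigr),\qquad
\tau_0=1-\frac1{1+N_0}.
\]
Then $\Gamma\in(0,-\Delta_2)$, $\tau_0\in(0,1)$, and the following holds for every ordering of the cars.
\begin{itemize}
\item[(1)] If $n_1/n>\tau_0$, the equilibrium flow is locally exponentially stable.
\item[(2)] For every $\tau\in[0,\tau_0)$ there is an effectively computable $M$, depending only on $\tau$ and on the two triples $(\alpha_k,\beta_k,\gamma_k)$, such that the equilibrium flow is unstable whenever $n_1/n\le\tau$ and $n>M$.
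\end{itemize}
\end{thm}

In \cite{HPX}, part (2) is stated for $n_1/n=\tau$, and $N_0$ is written as a maximum. The supremum is indeed attained once the quotient is extended by continuity to $y=0$. A value of $M$ is given in \eqref{M}, and a closed formula in Section \ref{sec:multi}.

\section{Analysis of the system}
\label{sec:analysis}

\subsection{Traffic around the equilibrium flow}

In the variables $\xi_j=h_j-\bar h_j$ and $u_j=v_j-\bar v$, the linearization of \eqref{model} is
\begin{equation}\label{lin}
\dot\xi_j=u_{j+1}-u_j,\qquad \dot u_j=\alpha_j\xi_j-\beta_ju_j+\gamma_ju_{j+1},
\qquad\text{on the space }\sum_{j=1}^n\xi_j=0 .
\end{equation}
We use Lyapunov's linearization theorem \cite[Theorem 4.7 and Corollary 4.3]{Khalil}: an equilibrium of a $C^1$ vector field is locally exponentially stable if all eigenvalues of the linearization have negative real part, and it is unstable if one of them has positive real part.

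\subsection{Characterization of the eigenvalues}

\begin{lem}\label{lem:eig}
A number $\lambda$ with $\Re\lambda\ge0$ is an eigenvalue of \eqref{lin} if and only if $\lambda\ne0$ and $G(\lambda)=1$.
\end{lem}

\begin{proof}
The eigenvector equations are $\lambda\xi_j=u_{j+1}-u_j$ and $\lambda u_j=\alpha_j\xi_j-\beta_ju_j+\gamma_ju_{j+1}$. If $\lambda=0$, the $u_j$ have a common value $u$ and $\xi_j=u(\beta_j-\gamma_j)/\alpha_j$. Then $\sum_j\xi_j=0$ and \eqref{signs} force $u=0$, so the vector is zero.

If $\lambda\ne0$, the first equation determines the $\xi_j$, whose sum is automatically zero. The second becomes $u_j=F_j(\lambda)u_{j+1}$. This cyclic recursion has a nonzero solution exactly when $G(\lambda)=1$.
\end{proof}

Since $G$ is a product over all cars, their ordering plays no further role.

\section{Two-phase traffic flow}
\label{sec:two}

The following lemma holds for any ring satisfying \eqref{signs}. Its second part is the new step.

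\begin{lem}\label{lem:key}
Let $R\ge\beta_j+\gamma_j+\sqrt{2\alpha_j}$ for all $j$.
\begin{itemize}
\item[(1)] If $|G(ix)|<1$ for all real $x\ne0$, the equilibrium flow is locally exponentially stable.
\item[(2)] If there is a point $z$ with $\delta:=\Re z>0$ and
\begin{equation}\label{key}
\log|G(z)|>4+\frac{8R^2}{\delta^2},
\end{equation}
the equilibrium flow is unstable.
\end{itemize}
\end{lem}

\begin{proof}
(1) The function $G$ is nonconstant, tends to $0$ at infinity, and satisfies $|G|\le1$ on the imaginary axis. By the maximum principle, $|G|<1$ in the open right half-plane. Lemma \ref{lem:eig} then leaves no eigenvalue with $\Re\lambda\ge0$.

(2) Suppose that no eigenvalue has positive real part. We show that \eqref{key} fails. Let $P=\prod_jp_j$ and $Q=\prod_jq_j$. The polynomials $P$ and $P-Q=P(1-G)$ are monic of degree $2n$, and by Lemma \ref{lem:eig} all their roots satisfy $\Re\lambda\le0$. These roots also satisfy $|\lambda|\le R$, because for $|\lambda|>R$ we have
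\[
|p_j(\lambda)|-|q_j(\lambda)|\ge|\lambda|\bigl(|\lambda|-\beta_j-\gamma_j\bigr)-2\alpha_j>0,
\]
and hence $|P(\lambda)|>|Q(\lambda)|$.

Put $c=R^2/\delta$ and $r=c+\delta/2$. The disc with center $-c$ and radius $r$ contains all these roots and excludes $z$:
\[
|\lambda+c|^2\le R^2+c^2\le r^2,\qquad |z+c|\ge r+\delta/2 .
\]
Write the roots of $P-Q$ as $a_\ell-c$ and those of $P$ as $b_\ell-c$, so that $|a_\ell|,|b_\ell|\le r$. For $|w|>r$, the series of the logarithm gives
\[
1-G(w-c)=\prod_{\ell=1}^{2n}\frac{1-a_\ell/w}{1-b_\ell/w}=e^{S(w)},\qquad
S(w)=\sum_{m\ge1}\frac1{m\,w^m}\sum_{\ell=1}^{2n}\bigl(b_\ell^m-a_\ell^m\bigr).
\]
As $w\to\infty$ we have $S(w)\to0$ and $e^{S(w)}-1=-G(w-c)=O(|w|^{-n})$. Hence $S(w)=O(|w|^{-n})$, which means that \emph{the terms with $m<n$ vanish}. Therefore
\[
|S(z+c)|\le\sum_{m\ge n}\frac{4n}{m}\Bigl(\frac r{r+\delta/2}\Bigr)^m
\le4\sum_{m\ge1}\Bigl(\frac r{r+\delta/2}\Bigr)^m=\frac{8r}\delta=4+\frac{8R^2}{\delta^2}.
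\]
Since $|G(z)|=|e^{S(z+c)}-1|\le e^{|S(z+c)|}$, inequality \eqref{key} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf The threshold.} By \eqref{defH},
\begin{equation}\label{shape}
e^{-H_k(y)}=1+\frac{y(y+\Delta_k)}{\alpha_k^2+\gamma_k^2y},\qquad
\frac{d}{dy}\,e^{-H_k(y)}=\frac{\gamma_k^2y^2+2\alpha_k^2y+\alpha_k^2\Delta_k}{(\alpha_k^2+\gamma_k^2y)^2}.
\end{equation}
For $k=1$ the last numerator is positive on $[0,\infty)$. For $k=2$ it is negative on $[0,\Gamma)$ and positive beyond its root $\Gamma>0$. So both functions $H_k$ start at $0$, $H_1$ decreases strictly, and $H_2$ increases strictly up to $\Gamma$ and then decreases. In particular $H_1<0<H_2$ on $(0,\Gamma]$, and $H_2(\Gamma)>0$ gives $\Gamma<-\Delta_2$.

As $H_k'(0)=-\Delta_k/\alpha_k^2$, the quotient $-H_2/H_1$ extends to a positive continuous function on $[0,\Gamma]$. Thus $0<N_0<\infty$ and $\tau_0\in(0,1)$. Note that $\tau-\tau_0$ has the sign of $\tau-(1-\tau)N_0$.

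\medskip\noindent
{\bf Above the threshold.} Let $\tau=n_1/n>\tau_0$. On $(0,\Gamma]$,
\[
\tau H_1+(1-\tau)H_2\le\bigl(\tau-(1-\tau)N_0\bigr)H_1<0 .
\]
The left side stays negative beyond $\Gamma$, where $H_1$ and $H_2$ both decrease. Its value at $x^2$ is $\frac1n\log|G(ix)|^2$, so Lemma \ref{lem:key}(1) applies.

\medskip\noindent
{\bf Below the threshold.} Let $0\le\tau<\tau_0$. By the definition of $N_0$, there is $y\in(0,\Gamma]$ with $\tau H_1(y)+(1-\tau)H_2(y)>0$. The strict inequalities
\[
|F_1(z)|<|F_2(z)|,\qquad \kappa:=\tau\log|F_1(z)|+(1-\tau)\log|F_2(z)|>0
\]
hold at $z=i\sqrt y$, hence also at $z=\delta+i\sqrt y$ for some $\delta>0$. Fix this point, which does not depend on $n$, and let $R=\max_{k=1,2}(\beta_k+\gamma_k+\sqrt{2\alpha_k})$. If $n_1/n\le\tau$, then $\log|G(z)|\ge n\kappa$. By Lemma \ref{lem:key}(2), the flow is unstable as soon as
\begin{equation}\label{M}
n>M:=\frac1\kappa\Bigl(4+\frac{8R^2}{\delta^2}\Bigr).
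\end{equation}
The point $z$ only has to satisfy strict inequalities between explicit continuous functions. A search through points with rational coordinates therefore finds one, and $M$ is effectively computable.
\end{proof}

\begin{rmk}[Simple bounds on $\tau_0$]
Let $D_k(y)=(\alpha_k-y)^2+\beta_k^2y$. Then $N_0=\tau_0/(1-\tau_0)$ satisfies
\[
\frac{-\Delta_2}{\Delta_1}\,\frac{\alpha_1^2}{\alpha_2^2}\ \le\ N_0\ \le\ \frac{-\Delta_2}{\Delta_1}\,\max_{[0,\Gamma]}\frac{D_1}{D_2}.
\]
The left side is the limit of $-H_2/H_1$ at $0$, and gives the lower bound in \cite[(3.9)]{HPX}. For the right side, $H_k\le e^{H_k}-1=-y(y+\Delta_k)/D_k$ yields $H_2\le-\Delta_2y/D_2$ and $-H_1\ge\Delta_1y/D_1$.

This differs from the upper bound printed in \cite[(3.9)]{HPX}, which follows the theorem there and cannot hold for all parameters. Indeed, the change of time unit $(\alpha_k,\beta_k,\gamma_k)\mapsto(s^2\alpha_k,s\beta_k,s\gamma_k)$ leaves $\tau_0$ unchanged, while that bound tends to $0$ with $s$.
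\end{rmk}

\begin{rmk}
The estimate behind Lemma \ref{lem:key}(2) is of the same type as Schottky's classical theorem on holomorphic functions omitting the values $0$ and $1$. Here it is elementary because $G$ is rational and the order of its zero at infinity is at least half its degree.
\end{rmk}

\section{Multi-phase traffic flow}
\label{sec:multi}

Lemma \ref{lem:key} does not ask the cars to fall into a fixed number of classes. Making the choice of $\delta$ explicit gives the following criterion.

\begin{thm}\label{thm:multi}
Consider any ring of $n$ cars satisfying \eqref{signs}, and let $\bar H=\frac1n\sum_{j=1}^nH_j$. Let $R$ be as in Lemma \ref{lem:key}, and let $0<\sigma\le\min(\beta_j/2,\,\alpha_j/\beta_j)$ for all $j$.
\begin{itemize}
\item[(1)] If $\bar H<0$ on $(0,\infty)$, the equilibrium flow is locally exponentially stable.
\item[(2)] If $\bar H(y)\ge\eta>0$ for some $y>0$, and if
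\begin{equation}\label{closed}
n>\frac{24}\eta+\frac{1728\,R^2}{\sigma^2\eta^3},
\end{equation}
the equilibrium flow is unstable.
\end{itemize}
\end{thm}

\begin{proof}
Part (1) restates Lemma \ref{lem:key}(1). For (2), note that each root $\mu$ of $p_j$ has $\Re\mu\le-\sigma$. Nonreal roots have real part $-\beta_j/2$. Real roots are negative, with sum $-\beta_j$ and product $\alpha_j$, so their moduli are at least $\alpha_j/\beta_j$.

Put $x=\sqrt y$, $\delta=\sigma\eta/6$ and $z=\delta+ix$. Then $|z-\mu|\le|ix-\mu|+\delta\le|ix-\mu|\,e^{\delta/\sigma}$ and $|q_j(z)|\ge|q_j(ix)|$. Consequently
\[
\log|G(z)|\ge\log|G(ix)|-\frac{2n\delta}\sigma\ge\frac{n\eta}2-\frac{n\eta}3=\frac{n\eta}6 .
\]
By \eqref{closed} this exceeds $4+8R^2/\delta^2$, and Lemma \ref{lem:key}(2) applies.
\end{proof}

In Theorem \ref{thm:main}(2) one may thus take for $M$ the right side of \eqref{closed}, with $R$ and $\sigma$ chosen for the two populations and
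\[
\eta=\max_{[0,\Gamma]}\bigl(\tau H_1+(1-\tau)H_2\bigr)>0 .
\]

The companion results \cite[Theorems 3.2 and 3.4]{HPX} follow as well. If every $\Delta_j\ge0$, the first identity in \eqref{shape} gives $\bar H<0$ on $(0,\infty)$, so the flow is locally exponentially stable. If there are two populations with $\Delta_1=0>\Delta_2$, and $n_1/n=\tau<1$ is fixed, then $\bar H$ does not depend on $n$, vanishes at $0$, and has $\bar H'(0)=-(1-\tau)\Delta_2/\alpha_2^2>0$. The flow is then unstable for all large $n$.

\begin{thebibliography}{99}

\bibitem{BT24} M.~Bahavarnia and A.~F. Taha.
How many autonomous vehicles are required to stabilize traffic flow?
\emph{IEEE Control Systems Letters}, 2024. arXiv:2408.11212.

\bibitem{BT26} M.~Bahavarnia and A.~F. Taha.
Stabilizing traffic flow via autonomous vehicles: a less conservative approach.
arXiv:2609.08218, 2026.

\bibitem{Bar16} A.~Barvinok.
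\emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{Bar18} A.~Barvinok.
Approximating real-rooted and stable polynomials, with combinatorial applications.
arXiv:1806.07404, 2018.

\bibitem{CSSW} S.~Cui, B.~Seibold, R.~Stern and D.~B. Work.
Stabilizing traffic flow via a single autonomous vehicle: possibilities and limitations.
In \emph{IEEE Intelligent Vehicles Symposium}, 2017.

\bibitem{DI} E.~B. Davies and P.~A. Incani.
Spectral properties of matrices associated with some directed graphs.
arXiv:0802.1477, 2008.

\bibitem{ET} M.~Ehrhardt and A.~Tordeux.
Stability of heterogeneous linear and nonlinear car-following models.
arXiv:2408.07549, 2024.

\bibitem{HPX} A.~Hayat, B.~Piccoli and S.~Xiang.
Stability of multi-population traffic flows.
\emph{Networks and Heterogeneous Media} 18(2), 2023.
Statements, proofs and numbering are quoted from the preprint arXiv:2201.00381.

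\bibitem{Khalil} H.~K. Khalil.
\emph{Nonlinear Systems}, third edition. Prentice Hall, 2002.

\bibitem{Sokal} A.~D. Sokal.
Chromatic roots are dense in the whole complex plane.
\emph{Combinatorics, Probability and Computing} 13:221--261, 2004.

\bibitem{Stern} R.~E. Stern et al.
Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments.
\emph{Transportation Research Part C} 89:205--221, 2018.

\bibitem{Sugiyama} Y.~Sugiyama et al.
Traffic jams without bottlenecks: experimental evidence for the physical mechanism of the formation of a jam.
\emph{New Journal of Physics} 10:033001, 2008.

\bibitem{WBM} C.~Wu, A.~M. Bayen and A.~Mehta.
Stabilizing traffic with autonomous vehicles.
In \emph{IEEE International Conference on Robotics and Automation}, 2018.

\end{thebibliography}
\end{document}
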